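\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\title{On the entropy of log-normal random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berg and Pedersen showed that the entropy of the log-normal density can be increased without changing any moment of integer order. We ask whether this is still possible when all joint moments of a log-normal field are prescribed. For a field with continuous sample paths on a path-connected space, we find all positive fields with the same joint moments of all integer orders, negative orders included. The solution is unique in law if and only if a certain variance $\sigma^2$ is zero. Otherwise the largest gain of entropy at $n$ sites with non-singular covariance is $\frac12n\sigma^2\prod_{k\ge1}\tanh^2(k\sigma^2/2)$, up to an explicit logarithmic term and a bounded error. When only non-negative orders are prescribed, we increase the entropy of all non-degenerate finite-dimensional marginals simultaneously, for a class containing the exponentials of the Mat\'ern and fractional Brownian fields.
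\end{abstract}

\section{Introduction and main results}
If a random vector $\xi$ in $\R^n$ has a density $f$, we write
$$
H[\xi]:=-\int_{\R^n} f(x)\log f(x)\,dx
$$
for its entropy. Let $g$ be the standard log-normal density. The densities
\begin{equation}\label{eq:SC}
g_r(x)=g(x)[1+r\sin(2\pi\log x)],\quad |r|\le 1,
\end{equation}
which go back to Stieltjes \cite{St}, have the moments $\exp(k^2/2)$ for every $k\in\Z$. Novi Inverardi and Tagliani \cite{N:T} asserted that $g$ has the largest entropy among the densities sharing its moments. Berg and Pedersen \cite{B:P} refuted this by proving that $g_r$ does better for small $r>0$. Their gain comes from the mean of $\log x$ under $g_r$, which is $\alpha r$ with $\alpha=2\pi\exp(-2\pi^2)\approx1.68\cdot10^{-8}$. For the entropy in other indeterminate moment problems, see \cite{B}.

A log-normal variable often occurs as one value of a random field, and then there are many more moments to preserve. Let $Y=(Y_t)_{t\in T}$ be a centred real Gaussian field and put $X_t=\exp Y_t$. We call a field $\tilde X=(\tilde X_t)_{t\in T}$ of strictly positive random variables a \emph{solution} if
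\begin{equation}\label{eq:mom}
\E\big[\tilde X_{t_1}^{k_1}\cdots\tilde X_{t_n}^{k_n}\big]=\E\big[X_{t_1}^{k_1}\cdots X_{t_n}^{k_n}\big]
\end{equation}
for all $n$, all $t_i\in T$ and all integers $k_i\ge0$. It is a \emph{strong solution} if, as for the family \eqref{eq:SC}, the moments agree for all $k_i\in\Z$; the term is taken from \cite{J:T:W}. A non-empty finite set $S\subset T$ is \emph{regular} if $Y_S=(Y_t)_{t\in S}$ has a non-singular covariance matrix.

Coles and Jones \cite{C:J} drew attention to the moment problem for log-normal fields. For a finite regular $T$, Carron and Neyrinck \cite{C:N} extended \eqref{eq:SC} to a family of strong solutions indexed by a frequency in $\Z^T$, and they computed the resulting shift in the mean of $Y$. Their perturbations depend on the chosen grid. For $T=[0,\infty)$ and $Y$ a Brownian motion, Filipovi\'c and Larsson \cite[Section 4]{F:L} asked whether there is a solution other than $X$. Neither \cite{C:N} nor \cite{F:L} compares the entropies of solutions.

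Our question is whether the gain of entropy found in \cite{B:P} survives when the moments of the whole field are fixed, and how large it can be. For strong solutions the answer depends on the number
\begin{equation}\label{eq:sigma}
\sigma^2:=\inf\Big\{\E\Big(\sum_i c_iY_{t_i}\Big)^2:\ t_i\in T,\ c_i\in\R,\ \sum_i c_i=1\Big\},
\end{equation}
the sums being finite. Let $V_t$ be the orthogonal projection of $Y_t$ onto the closed span in $L^2$ of all increments of $Y$. Then
$$
Y_t=Z+V_t,
$$
where $Z$ does not depend on $t$, is independent of the field $V$, and has variance $\sigma^2$. The first theorem says that, for a continuous field, the common factor $e^Z$ is all that can be altered.

\begin{thm}\label{thm:class}
Suppose that $T$ is a path-connected topological space and that $Y$ has continuous sample paths. Then $\tilde X$ is a strong solution if and only if
$$
\tilde X_t=\exp(\zeta+\tilde V_t)\quad\mbox{a.s. for each }t\in T,
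$$
where $\tilde V$ has the same law as $V$ and the real random variable $\zeta$ satisfies
\begin{equation}\label{eq:cond}
\E\big[e^{k\zeta}\mid\tilde V\big]=\exp(k^2\sigma^2/2),\quad k\in\Z.
\end{equation}
\end{thm}

\begin{cor}\label{cor:dich}
Let $T$ and $Y$ be as in Theorem~\ref{thm:class}. If $\sigma=0$, every strong solution has the law of $X$. If $\sigma>0$, there is a strong solution $\tilde X$ such that $H[\tilde X_S]>H[X_S]$ for all regular $S$.
\end{cor}

Connectedness cannot be omitted. For $T=\{0,1\}$, $Y_0=0$ and $Y_1$ standard normal we have $\sigma=0$, but \eqref{eq:SC} gives many strong solutions.

For a regular set $S$ put
$$
\Delta(S):=\sup H[\tilde X_S]-H[X_S],
$$
where the supremum is over the strong solutions, defined on all of $T$, for which $\tilde X_S$ has a density. Let $\sigma_S^2\ge\sigma^2$ be the infimum \eqref{eq:sigma} with the $t_i$ restricted to $S$. Our main result evaluates $\Delta(S)$.

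\begin{thm}\label{thm:ent}
Let $T$ and $Y$ be as in Theorem~\ref{thm:class}, let $\sigma>0$, and put
\begin{equation}\label{eq:Lambda}
\Lambda(\sigma):=\frac{\sigma^2}{2}\prod_{k=1}^\infty\tanh^2\Big(\frac{k\sigma^2}{2}\Big).
\end{equation}
For every regular set $S$ with $n$ points,
\begin{equation}\label{eq:main}
\Delta(S)=n\Lambda(\sigma)+\frac12\log\Big(\frac1n+1-\frac{\sigma^2}{\sigma_S^2}\Big)+O(1),
\end{equation}
where the error is bounded by a constant depending only on $\sigma$.
\end{thm}

The second term lies between $-\frac12\log n$ and $\frac12\log2$. Hence the largest gain per site tends to $\Lambda(\sigma)$ as $n\to\infty$, however the sites are placed. Numerically $\Lambda(1)\approx0.0452$.

As an example, take the covariance $e^{-|t-t'|}$ on $T=[0,b]$. Here $Z=(Y_0+Y_b+\int_0^bY_t\,dt)/(2+b)$ and $\sigma^2=2/(2+b)$. For $n\ge2$ equidistant sites including the endpoints we have $\sigma_S^{-2}=1+(n-1)\tanh\frac{b}{2(n-1)}$, so
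$$
\Delta(S)=n\Lambda(\sigma)-\tfrac12\log n+O(1).
$$

We next drop the negative exponents, and we then need no topology on $T$. The Cameron--Martin space $\mathcal H$ consists of the functions $\varphi(t)=\E[\xi Y_t]$, where $\xi$ belongs to the closed linear span of the $Y_t$. We write $\xi=W(\varphi)$ and $\|\varphi\|=\|\xi\|_{L^2}$.

\begin{thm}\label{thm:ord}
Suppose that there are a function $\tau:T\to[0,1]$, an integer $m\ge1$ and a constant $C$ such that
\begin{equation}\label{eq:rough}
\psi\circ\tau\in\mathcal H,\qquad\|\psi\circ\tau\|\le C\|\psi\|_{C^m[0,1]}
\end{equation}
for every real $\psi\in C^\infty[0,1]$ vanishing near $0$. Then there are a solution $\tilde X$ and a function $a\ge0$ on $T$, strictly positive where $\tau>0$, such that
$$
H[\tilde X_S]\ge H[X_S]+\sum_{t\in S}a(t)\quad\mbox{for all regular }S.
$$
The law of $\tilde X$ has a density between $1/2$ and $3/2$ with respect to that of $X$.
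\end{thm}

\begin{cor}\label{cor:stat}
Let $T=\R^d$ and let $Y$ be stationary, or have stationary increments and $Y_0=0$. Suppose that $Y$ has a spectral density $f(x)\ge c(1+|x|)^{-2m}$ for some $c>0$ and some integer $m\ge1$. Then some solution satisfies $H[\tilde X_S]>H[X_S]$ for all regular $S$. If in addition $Y$ has continuous sample paths, every strong solution has the law of $X$.
\end{cor}

Both statements apply to the Mat\'ern fields and to the fractional Brownian fields of every index. In the Brownian case the solution is also a process of the kind asked for in \cite{F:L}. We do not have a necessary and sufficient condition for uniqueness when only non-negative exponents are used.

The proofs rely on two lemmas. The first identifies $\Lambda(\sigma)$ as the largest possible value of the logarithmic mean, the quantity which produces the gain in \cite{B:P}.

\begin{lemma}\label{lem:mean}
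Let $\sigma>0$ and $L=\sigma^2(2\Z+\frac12)$. There is $c_0=c_0(\sigma)>0$ such that every real random variable $\zeta$ with
\begin{equation}\label{eq:one}
\E e^{k\zeta}=\exp(k^2\sigma^2/2),\quad k\in\Z,
\end{equation}
satisfies
$$
\E\zeta\le\Lambda(\sigma)-c_0\,\E\dist(\zeta,L)^2.
$$
The variable $\zeta_*$ taking the values $\ell\in L$ with probabilities proportional to $\exp(-\ell^2/2\sigma^2)$ satisfies \eqref{eq:one} and has mean $\Lambda(\sigma)$.
\end{lemma}

Discrete solutions with Gaussian weights go back to Chihara \cite{Ch} and Leipnik \cite{Le}, and the strong log-normal problem in one variable was studied by Cooper, Jones and Thron \cite{C:J:T}. Lemma~\ref{lem:mean} is an application of the classical Chebyshev--Markov--Stieltjes argument, cf.\ \cite{Ak}. We include a proof because we need the remainder term.

The second lemma puts the calculations of \cite{C:N} and \cite{B:P} in the form we use. For an integrable $h$ and a finite $S$ we write $h_S=\E[h\mid Y_S]$.

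\begin{lemma}\label{lem:sin}
For $\varphi\in\mathcal H$ let $s(\varphi)=\exp(\|\varphi\|^2/2)\sin W(\varphi)$.
\begin{enumerate}
\item[(i)] We have $\E[s(\varphi)Y_t]=\varphi(t)$, and for $M=\prod_iX_{t_i}^{k_i}$ with real $k_i$,
$$
\E[s(\varphi)M]=\E[M]\,\sin\Big(\sum_ik_i\varphi(t_i)\Big).
$$
\item[(ii)] For finite $S$, the variable $s(\varphi)_S$ is an odd function of $Y_S$. It depends on $\varphi$ only through $\varphi|_S$, and it changes sign with $\varphi|_S$.
\item[(iii)] Let $S$ be regular, $|h|\le1$ and $0<r<1$, and suppose that $h_S$ is an odd function of $Y_S$. If $\tilde X$ denotes the field $X$ under the probability $(1+rh)\,d\PP$, then
$$
H[\tilde X_S]-H[X_S]\ge r\sum_{t\in S}\E[hY_t]-r^2\,\E h_S^2.
$$
\end{enumerate}
\end{lemma}

\section{Proofs}
We begin by deducing the two corollaries. If $\sigma=0$, then \eqref{eq:cond} gives $\E(e^\zeta-1)^2=0$, so a strong solution has the law of $X$. If $\sigma>0$, the constant function $\pi$ belongs to $\mathcal H$, with $W(\pi)=\pi Z/\sigma^2$. Take $h=\sin(\pi Z/\sigma^2)$. By Lemma~\ref{lem:sin}, the probability $(1+rh)\,d\PP$ defines a strong solution whose gain of entropy on any regular set is at least $r\pi\exp(-\pi^2/2\sigma^2)-r^2$. This is positive for small $r>0$, and Corollary~\ref{cor:dich} follows.

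For Corollary~\ref{cor:stat}, let $\varphi(t)=\int e^{it\cdot x}\hat\varphi(x)\,dx$ be a real Schwartz function. In the stationary case the Cauchy--Schwarz inequality gives
$$
\Big|\sum_ic_i\varphi(t_i)\Big|^2\le\E\Big(\sum_ic_iY_{t_i}\Big)^2\int\frac{|\hat\varphi(x)|^2}{f(x)}\,dx .
$$
Hence $\varphi\in\mathcal H$, and $\|\varphi\|$ is at most a constant times the $L^2$ Sobolev norm of $\varphi$ of order $m$. By the chain rule, \eqref{eq:rough} holds with $\tau(t)=\exp(-|t|^2)$.

For stationary increments the same estimate applies to $\varphi-\varphi(0)$. We take $\tau(t)=1-\exp(-|t|^2)$ and $\varphi=\psi\circ\tau-\psi(1)$, and obtain \eqref{eq:rough} again. The only zero of $\tau$ is the origin, which lies in no regular set. Thus Theorem~\ref{thm:ord} gives the first assertion in both cases.

Finally $\sigma=0$. This is clear when $Y_0=0$. In the stationary case the variance of $n^{-1}\sum_{j=1}^nY_{jt}$ tends to $0$ for $t\ne0$, by dominated convergence in the spectral integral. The second assertion therefore follows from Corollary~\ref{cor:dich}.

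\medskip
{\bf Proof of Theorem~\ref{thm:class}:}
A field of the stated form satisfies \eqref{eq:mom} for all integers $k_i$, as one sees by conditioning on $\tilde V$. For the converse we show that the increments of $\tilde Y=\log\tilde X$ are limits of Laurent polynomials in $\tilde X$, the polynomials being the same for all strong solutions.

\emph{Small increments.} Let $P_m(x)=-\sum_{j=1}^{m-1}(1-x)^j/j$. Then
$$
\log x-P_m(x)=\int_1^x(1-u)^{m-1}\frac{du}{u},\quad x>0.
$$
Since $|e^z-1|\le|z|e^{|z|}$ and $|z|\le e^{|z|-1}$ for real $z$, we get
$$
|z-P_m(e^z)|\le|z|\,|e^z-1|^{m-1}\le e^{-m}e^{2m|z|}.
$$
Fix an integer $p\ge1$ and put $\varepsilon_m=(4mp)^{-1/2}$. Suppose that $\|Y_t-Y_{t'}\|_{L^2}\le\varepsilon_m$, and let $\xi=\tilde Y_t-\tilde Y_{t'}$ for a strong solution $\tilde X$. By \eqref{eq:mom},
$$
\E e^{2mp|\xi|}\le\E e^{2mp\xi}+\E e^{-2mp\xi}\le2\exp(2m^2p^2\varepsilon_m^2)=2e^{mp/2}.
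$$
Consequently
\begin{equation}\label{eq:step}
\big\|\tilde Y_t-\tilde Y_{t'}-P_m(\tilde X_t/\tilde X_{t'})\big\|_{L^p}\le2e^{-m/2}.
\end{equation}

\emph{Chains.} Fix $o\in T$. Given $t\in T$, choose a path $\gamma:[0,1]\to T$ from $o$ to $t$. The Gaussian process $Y_{\gamma(u)}$ has continuous paths and is therefore continuous in $L^2$, so $\Gamma=\{Y_{\gamma(u)}:0\le u\le1\}$ is a compact connected subset of $L^2$.

For $A\subset\Gamma$ let $N(A,\varepsilon)$ be the least number of open $\varepsilon$-balls with centres in $A$ which cover $A$. Sudakov's inequality \cite[Theorem 3.18]{L:T} states that
$$
\varepsilon\sqrt{\log N(A,\varepsilon)}\le K_0\,\E\sup_{\xi\in A}\xi
$$
with an absolute constant $K_0$. The variable $\sup_u|Y_{\gamma(u)}|$ is integrable by Fernique's theorem, so dominated convergence gives
$$
\omega_J:=\E\sup_{|u-u'|\le1/J}|Y_{\gamma(u)}-Y_{\gamma(u')}|\to0,\quad J\to\infty.
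$$
Applying Sudakov's inequality on each of $J$ equal subintervals, we find $N(\Gamma,\varepsilon)\le J\exp(K_0^2\omega_J^2/\varepsilon^2)$. This gives the known fact that $\log N(\Gamma,\varepsilon)=o(\varepsilon^{-2})$ as $\varepsilon\to0$.

Cover $\Gamma$ by $N(\Gamma,\varepsilon_m/2)$ open balls of radius $\varepsilon_m/2$ centred in $\Gamma$. Their intersection graph is connected, because $\Gamma$ is. Passing through distinct centres, we obtain points $o=t_0,t_1,\dots,t_\nu=t$ with
$$
\|Y_{t_i}-Y_{t_{i-1}}\|_{L^2}\le\varepsilon_m,\qquad\nu\le N(\Gamma,\varepsilon_m/2)+1=e^{o(m)}.
$$
The Laurent polynomial $Q_m(\tilde X)=\sum_{i=1}^\nu P_m(\tilde X_{t_i}/\tilde X_{t_{i-1}})$ has been chosen in terms of $Y$, $t$ and $p$ alone. By \eqref{eq:step},
\begin{equation}\label{eq:approx}
\big\|\tilde Y_t-\tilde Y_o-Q_m(\tilde X)\big\|_{L^p}\le2\nu e^{-m/2}\to0,\quad m\to\infty,
\end{equation}
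for every strong solution, including $X$ itself.

\emph{Identification of the law.} Put $D_t=Y_t-Y_o$ and $\tilde D_t=\tilde Y_t-\tilde Y_o$. From \eqref{eq:mom}, H\"older's inequality and \eqref{eq:approx} with $p=n+1$ we get
$$
\E\big[\tilde X_o^k\tilde D_{t_1}\cdots\tilde D_{t_n}\big]=\E\big[X_o^kD_{t_1}\cdots D_{t_n}\big]
$$
for all $k\in\Z$ and all $t_1,\dots,t_n\in T$, repetitions being allowed. Under the normalized measure $X_o^k\,d\PP/\E X_o^k$ the field $D$ is Gaussian, and Gaussian measures on $\R^n$ are determined by their moments. Therefore
\begin{equation}\label{eq:tilt}
\E\big[\tilde X_o^k\,\Phi(\tilde D)\big]=\E\big[X_o^k\,\Phi(D)\big],\quad k\in\Z,
\end{equation}
for every $\Phi\ge0$ which is measurable for the product $\sigma$-algebra on $\R^T$.

The variable $V_o$ is an almost sure limit of linear combinations of the $D_t$, so $V_o=\lambda(D)$ for a measurable real function $\lambda$. Define
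$$
\tilde V_t=\lambda(\tilde D)+\tilde D_t,\qquad\zeta=\tilde Y_o-\lambda(\tilde D).
$$
Then $\tilde Y_t=\zeta+\tilde V_t$. For measurable $\Psi\ge0$, formula \eqref{eq:tilt} gives
$$
\E\big[e^{k\zeta}\Psi(\tilde V)\big]=\E\big[e^{kZ}\Psi(V)\big]=\exp(k^2\sigma^2/2)\,\E\Psi(V).
$$
The case $k=0$ shows that $\tilde V$ has the law of $V$, and the general case is then \eqref{eq:cond}. $\square$

\medskip
{\bf Proof of Theorem~\ref{thm:ent}:}
In this proof all constants depend only on $\sigma$, and $\Lambda=\Lambda(\sigma)$. Let $(c_t)_{t\in S}$ be the weights with sum $1$ which realize $\sigma_S^2$. Write
$$
\sum_{t\in S}c_tY_t=Z+R,\qquad R=\sum_{t\in S}c_tV_t,\qquad\delta^2:=\E R^2=\sigma_S^2-\sigma^2.
$$
Fix $o\in S$, and let $I$ be the vector of the $n-1$ increments $V_t-V_o$, $t\in S\setminus\{o\}$; it is to be omitted if $n=1$. By minimality $Z+R$ is orthogonal to these increments, and so is $Z$. Hence $Z$, $R$ and $I$ are independent. Moreover $(Z+R,I)$ is the image of $Y_S$ under an invertible linear map.

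Let $\tilde X=\exp(\zeta+\tilde V)$ be a strong solution for which $\tilde X_S$ has a density, and form $\tilde R$ and $\tilde I$ from $\tilde V$ in the same way. The vector $\tilde Y_S=\log\tilde X_S$ has finite second moments, so its entropy exists in $[-\infty,\infty)$. A change of variables gives
$$
H[\tilde X_S]=H[\tilde Y_S]+\sum_{t\in S}\E\tilde Y_t=H[\tilde Y_S]+n\,\E\zeta .
$$
We apply the linear map to both $Y_S$ and $\tilde Y_S$. Since $\tilde I$ has the law of $I$, subadditivity of the entropy yields
\begin{equation}\label{eq:red}
H[\tilde X_S]-H[X_S]\le n\,\E\zeta+H[\zeta+\tilde R]-\tfrac12\log(2\pi e\sigma_S^2).
\end{equation}
There is equality when $\zeta$ is independent of $\tilde V$.

\emph{Upper bound.} Put $\varepsilon^2=\E\dist(\zeta,L)^2$ and $v^2=1/(c_0n)+\delta^2$, with $L$ and $c_0$ from Lemma~\ref{lem:mean}. Let $(p_\ell)_{\ell\in L}$ be the probabilities proportional to $e^{-|\ell|}$, and consider the density
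$$
p(y)=\sum_{\ell\in L}\frac{p_\ell}{\sqrt{2\pi}\,v}\exp\Big(-\frac{(y-\ell)^2}{2v^2}\Big).
$$
By Gibbs' inequality, $H[\zeta+\tilde R]\le-\E\log p(\zeta+\tilde R)$. In the sum we keep only the term of a point $\ell(\zeta)\in L$ nearest to $\zeta$. We have $\E|\ell(\zeta)|\le\sigma^2+\E|\zeta|\le C$ by \eqref{eq:one}. Thus
$$
H[\zeta+\tilde R]\le C+\log v+\frac{\varepsilon^2+\delta^2}{v^2}\le C+\log v+c_0n\varepsilon^2+1.
$$
Lemma~\ref{lem:mean} gives $n\,\E\zeta\le n\Lambda-c_0n\varepsilon^2$, so the terms in $\varepsilon$ cancel in \eqref{eq:red}. We conclude that
\begin{equation}\label{eq:upper}
\Delta(S)\le n\Lambda+\frac12\log\frac{1/n+\delta^2}{\sigma^2+\delta^2}+C.
\end{equation}

\emph{Lower bound.} Let $\eta=\sigma^2/\sqrt n$ and $A=\{z\in\R:\dist(z,L)<\eta\}$. Take $\zeta$ independent of $\tilde V$, with the law of $Z$ conditioned on $Z\in A$. Since $A-k\sigma^2=(-1)^kA$ for $k\in\Z$, we have
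$$
\int_Ae^{kz}e^{-z^2/2\sigma^2}\,dz=e^{k^2\sigma^2/2}\int_{A-k\sigma^2}e^{-z^2/2\sigma^2}\,dz=e^{k^2\sigma^2/2}\int_Ae^{-z^2/2\sigma^2}\,dz.
$$
So $\tilde X=\exp(\zeta+\tilde V)$ is a strong solution, and $\tilde X_S$ has a density.

The functions $A_j(y)=\sum_{\ell\in L}(\ell+y)^j\exp(-(\ell+y)^2/2\sigma^2)$, $j=0,1$, are smooth, $A_0$ is positive, and $A_1(0)/A_0(0)=\E\zeta_*=\Lambda$. The intervals $(\ell-\eta,\ell+\eta)$ are disjoint, and Taylor's formula gives
$$
\E\zeta=\int_{-\eta}^\eta A_1(y)\,dy\Big/\int_{-\eta}^\eta A_0(y)\,dy=\Lambda+O(\eta^2)=\Lambda+O(1/n).
$$
The density of $\zeta$ is at most $C/\eta$. If $\delta>0$, that of $\tilde R$ is at most $1/\delta$. The density of $\zeta+\tilde R$ obeys both bounds, so $H[\zeta+\tilde R]\ge\log\max(\eta,\delta)-C$. The case of equality in \eqref{eq:red} now gives the reverse of \eqref{eq:upper}, with $-C$ in place of $C$.

It remains to compare
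$$
\frac{1/n+\delta^2}{\sigma^2+\delta^2}\qquad\mbox{and}\qquad\frac1n+1-\frac{\sigma^2}{\sigma_S^2}=\frac1n+\frac{\delta^2}{\sigma^2+\delta^2}.
$$
Both are comparable to $1/n+\delta^2$ if $\delta\le1$, and to $1$ if $\delta\ge1$. This proves \eqref{eq:main}. $\square$

\medskip
{\bf Proof of Theorem~\ref{thm:ord}:}
By Lemma~\ref{lem:sin}(i), a single sine preserves the moments only if $\varphi$ takes its values in $\pi\Z$, and $\mathcal H$ need not contain any such function except $0$. We therefore superpose sines. As in the proof of Krein's condition, cf.\ \cite{Ak}, the cancellation comes from a rapidly decreasing function which is holomorphic in a half-plane. With the principal square root, let
$$
w(y)=\frac{\exp(1-\sqrt{-iy})}{\pi(1+y^2)},\qquad|w(y)|=\frac{\exp(1-\sqrt{|y|/2})}{\pi(1+y^2)},\quad y\in\R.
$$
If $B$ is bounded and continuous in the closed upper half-plane and holomorphic in its interior, Poisson's formula gives
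\begin{equation}\label{eq:Poisson}
\int_\R w(y)B(y)\,dy=B(i).
\end{equation}

Choose a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge1$ put $\psi_j(x)=\psi(j(j+1)x-j)$ and $\chi_j=\psi_j\circ\tau$. Then $\chi_j=0$ where $\tau\le1/(j+1)$, and $\chi_j=1$ where $\tau\ge1/j$. In particular
\begin{equation}\label{eq:nest}
\chi_j(t)\ne0\quad\Longrightarrow\quad\chi_{j+1}(t)=1.
\end{equation}
For fixed $j$ define
$$
\theta_y=2\arctan\big(y\chi_{j+1}^{8m}\big),\qquad\varphi_{y,y'}=\chi_j+\theta_y-\theta_{y'},
$$
and
\begin{equation}\label{eq:hj}
h_j=\iint_{\R^2}\operatorname{Re}\big(w(y)w(y')\big)\,s(\varphi_{y,y'})\,dy\,dy'.
\end{equation}
The constants below are independent of $j$ and $S$.

\emph{Boundedness.} The function $G(x)=2\arctan(x^{8m})$ and each of its derivatives are bounded on $\R$, and $\theta_y=\pm G(|y|^{1/(8m)}\psi_{j+1})\circ\tau$. Since $|\psi_j^{(k)}|\le Cj^{2k}$ for $k\le m$, the chain rule and \eqref{eq:rough} give
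$$
\|\chi_j\|\le Cj^{2m},\qquad\|\theta_y\|\le Cj^{2m}(1+|y|^{1/8}).
$$
Condition \eqref{eq:rough} also shows that $y\mapsto\theta_y$ is continuous into $\mathcal H$. With $\kappa=Cj^{4m}$ we obtain
$$
|s(\varphi_{y,y'})|\le\exp\big(\kappa(1+|y|^{1/4}+|y'|^{1/4})\big).
$$
As $\kappa|y|^{1/4}-\sqrt{|y|/2}\le\kappa^2$, the integral \eqref{eq:hj} converges as a Bochner integral in $L^2$, and
\begin{equation}\label{eq:bound}
|h_j|\le\exp(Cj^{8m})\quad\mbox{a.s.}
\end{equation}

\emph{Means and conditional means.} The weight in \eqref{eq:hj} is symmetric in $(y,y')$ and has integral $1$ by \eqref{eq:Poisson}, whereas $\theta_y-\theta_{y'}$ is antisymmetric. By Lemma~\ref{lem:sin}(i) and (ii), $(h_j)_S$ is an odd function of $Y_S$, and
\begin{equation}\label{eq:local}
\E[h_jY_t]=\chi_j(t),\qquad(h_j)_S=0\quad\mbox{if }\chi_j|_S=0.
\end{equation}
In particular $\E h_j=0$.

\emph{Moments.} Let $M=X_{t_1}\cdots X_{t_n}$, with repetitions allowed. We claim that $\E[h_jM]=0$. If $\chi_j$ vanishes at $t_1,\dots,t_n$, this follows from \eqref{eq:local}. Otherwise put $\rho_l=\chi_{j+1}(t_l)^{8m}\ge0$ and
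$$
B(y)=\exp\Big(i\sum_{l=1}^n\theta_y(t_l)\Big)=\prod_{l=1}^n\frac{1+iy\rho_l}{1-iy\rho_l}.
$$
This is a finite Blaschke product for the upper half-plane. By \eqref{eq:nest} some $\rho_l$ equals $1$, so $B(i)=0$. With $\beta=\sum_l\chi_j(t_l)$ we have
$$
2i\sin\Big(\sum_l\varphi_{y,y'}(t_l)\Big)=e^{i\beta}B(y)\overline{B(y')}-e^{-i\beta}\,\overline{B(y)}B(y').
$$
By \eqref{eq:Poisson}, both terms have integral zero against $w(y)w(y')\,dy\,dy'$. So the sine has integral zero against this measure and, being real, against its real part. The claim follows from Lemma~\ref{lem:sin}(i).

\emph{Summation.} Put $b=8m+1$, $d_j=c\exp(-j^b)$ and $h=\sum_{j\ge1}d_jh_j$. By \eqref{eq:bound} the series converges in $L^\infty$, and we choose $c>0$ so that $|h|\le1$. For $0<r<1$ the probability $(1+rh)\,d\PP$ defines a solution. The function
$$
a_0(t):=\E[hY_t]=\sum_{j\ge1}d_j\chi_j(t)
$$
is non-negative, and it is positive where $\tau>0$.

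Let $S$ be regular. If $\tau|_S=0$, then $h_S=0$. Otherwise let $j$ be the least index with $\chi_j|_S\ne0$. Then $\sum_{t\in S}a_0(t)\ge d_{j+1}$ by \eqref{eq:nest}, while \eqref{eq:bound} and \eqref{eq:local} give
$$
|h_S|\le\sum_{l\ge j}d_l\exp(Cl^{b-1})\le C'\exp(-\tfrac34j^b).
$$
The sequence $(j+1)^b-\frac32j^b$ is bounded above. Hence there is $K\ge1$ such that
$$
\E h_S^2\le K\sum_{t\in S}a_0(t)\quad\mbox{for all regular }S.
$$
Lemma~\ref{lem:sin}(iii) with $r=1/(2K)\le1/2$ proves the theorem, with $a=ra_0/2$. $\square$

\medskip
{\bf Proof of Lemma~\ref{lem:mean}:}
Since $L-k\sigma^2=(-1)^kL$, completing the square shows that $\zeta_*$ satisfies \eqref{eq:one}. Put $q=e^{-\sigma^2}$. The points of $L$ are $(-1)^j(j+\frac12)\sigma^2$, $j\ge0$, so
$$
\E\zeta_*=\frac{\sigma^2}{2}\,\frac{\sum_{j\ge0}(-1)^j(2j+1)q^{j(j+1)/2}}{\sum_{j\ge0}q^{j(j+1)/2}}.
$$
By identities of Jacobi and Gauss \cite[Chapter XIX]{H:W}, the two series equal $\prod_{k\ge1}(1-q^k)^3$ and $\prod_{k\ge1}(1-q^k)(1+q^k)^2$, respectively. Hence $\E\zeta_*=\Lambda(\sigma)$.

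Consider
$$
\Theta(x)=\sum_{k\in\Z}(-1)^kq^{k^2-k/2}x^k,\quad x\in\C\setminus\{0\}.
$$
It is positive on the negative axis. By Jacobi's triple product, its zeros are simple and are the points $e^\ell$, $\ell\in L$. For real $z$ and $y=z+\sigma^2/2$ we have
$$
\Theta(e^z)=e^{y^2/4\sigma^2}\sum_{k\in\Z}(-1)^ke^{-(y-2k\sigma^2)^2/4\sigma^2}.
$$
The last sum is a smooth periodic function of $z$, with simple zeros on $L$ and no others. Without the signs it is still bounded. Therefore
\begin{align}
\Theta(e^z)^2&\ge c\,e^{z^2/2\sigma^2+z/2}\dist(z,L)^2,\label{eq:Tlow}\\
\max_{|x|=e^z}|\Theta(x)|^2&\le C\,e^{z^2/2\sigma^2+z/2},\label{eq:Tup}
\end{align}
with positive constants depending on $\sigma$.

For $u>0$ the function
$$
F_u(x)=\frac{1}{x+u}\Big(1-\frac{\Theta(x)^2}{\Theta(-u)^2}\Big)=\sum_{k\in\Z}b_kx^k
$$
is holomorphic in $\C\setminus\{0\}$. By \eqref{eq:Tup} it is $O(\exp(z^2/2\sigma^2-|z|/2))$ on $|x|=e^z$ as $|z|\to\infty$. Cauchy's estimate with $z=k\sigma^2$ gives
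$$
|b_k|\le C_u\exp(-k^2\sigma^2/2-|k|\sigma^2/2).
$$
We may therefore take expectations term by term, and \eqref{eq:one} yields
$$
\E F_u(e^\zeta)=\E F_u(e^{\zeta_*})=\E\frac1{e^{\zeta_*}+u}.
$$
Equivalently,
$$
\E\frac1{e^\zeta+u}-\E\frac1{e^{\zeta_*}+u}=\E\frac{\Theta(e^\zeta)^2}{\Theta(-u)^2(e^\zeta+u)}.
$$
Now integrate over $u>0$, using $\log x=\int_0^\infty\big(\frac1{1+u}-\frac1{x+u}\big)du$. Fubini's theorem applies because $\zeta$ and $\zeta_*$ are integrable. Keeping only $1\le u\le2$ on the right, we get
$$
\Lambda(\sigma)-\E\zeta\ge c'\,\E\frac{\Theta(e^\zeta)^2}{e^\zeta+2}\ge c_0\,\E\dist(\zeta,L)^2,
$$
where the last step uses \eqref{eq:Tlow}. $\square$

\medskip
{\bf Proof of Lemma~\ref{lem:sin}:}
For $\xi=\sum_lk_lY_{t_l}$ we have
$$
\E\,e^{\xi+iW(\varphi)}=\E[e^\xi]\exp\Big(-\|\varphi\|^2/2+i\sum_lk_l\varphi(t_l)\Big).
$$
The imaginary part is the second formula in (i), and the first follows by differentiating at $k=0$.

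Let $W_S$ be the orthogonal projection of $W(\varphi)$ onto the span of $Y_S$. It is determined by $\varphi|_S$, on which it depends linearly. The Gaussian variable $W(\varphi)-W_S$ is independent of $Y_S$, so $s(\varphi)_S=\exp(\E W_S^2/2)\sin W_S$. This gives (ii).

For (iii), let $g_S$ be the density of $X_S$. The law of $\tilde X_S$ has density $1+rh_S$ relative to that of $X_S$, hence
$$
H[\tilde X_S]-H[X_S]=-r\,\E\big[h_S\log g_S(X_S)\big]-\E\big[(1+rh_S)\log(1+rh_S)\big].
$$
Here $-\log g_S(X_S)$ is the sum of $\sum_{t\in S}Y_t$ and an even quadratic polynomial in $Y_S$. Since $h_S$ is odd, the first term equals $r\sum_{t\in S}\E[hY_t]$. In the second we use $(1+x)\log(1+x)\le x+x^2$ and $\E h_S=0$. $\square$

\end{document}
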